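# The Golden Ratio of Hidden Collusion: How Should Recommendation Platforms Reward Creators Who Act in Groups?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a recommendation platform should reward creators who may secretly act in groups, each maximizing its members' total reward. We show that the best achievable worst-case Price of Anarchy (PoA) is exactly the golden ratio $\varphi=(1+\sqrt5)/2$. An explicit mechanism that never observes the groups guarantees a $1/\varphi$ fraction of the optimal user welfare. The guarantee holds for every slate size $K$, every attention profile, every group structure, and every pure, mixed or correlated equilibrium. Conversely, no anonymous per-user mechanism that pays irrelevant content a vanishing amount can do better, already for $K=1$. For merit-based mechanisms, this lower bound applies even to the best equilibrium. Furthermore, longer slates do not remove the loss: a factor $4/3$ is unavoidable for every $K$, whereas the optimal PoA without groups tends to $1$. Finally, for coarse correlated equilibria, our mechanism has PoA at most $2$, and no mechanism in the class achieves $1.73$.

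## 1. Introduction

A platform pays accounts, but accounts are not always the decision makers. A media company may choose the topics of hundreds of channels, and one person may run many channels under different names. The platform usually cannot tell which accounts belong together, so its rewarding mechanism has to work for every ownership structure at once.

Yu, Yao & Pan (2025) introduced creator groups into the Content Creator Competition ($C^3$) game. They showed that exposure rewards can then have unbounded PoA. For engagement rewards they proved the bound $K+1$ under constant attention and temperature at least $1$, and the bound $2$ in a binary special case. These results evaluate two existing mechanisms. They leave open the design question behind them: *how much user welfare can a platform guarantee when it does not know the groups, and which mechanism achieves it?*

The difficulty is that individuals and groups call for opposite remedies. Individuals overcrowd popular users unless the total payment for a user falls as that user becomes crowded. A group, however, collects that total. If it falls too much, the group withholds useful content to protect its existing income.

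We resolve this conflict exactly. Suppose users read one item, and a crowded user generates a fraction $\lambda$ of the payment generated by a user with a single creator. We show that individuals can force a loss of $1+\lambda$ and a group can force a loss of $1/\lambda$. The two meet at the golden ratio.

Our main theorem shows that no mixture of groups, slate size or relevance function can force more. The mechanism is simple: if $q$ relevant items compete for $K$ equally valued slots, each is paid
$$\frac{K}{K+\varphi\,(q-K)_+}.$$
The table compares the optimal ratios for Nash and correlated equilibria. Its second row refers to merit-based mechanisms.

| | No groups (prior work) | Hidden groups (this work) |
|---|---|---|
| Worst equilibrium, worst-case attention | $e/(e-1)\approx1.582$ | $\varphi\approx1.618$ |
| Best equilibrium, worst-case attention | $1$ | $\varphi$ |
| Worst equilibrium, constant attention, $K\to\infty$ | $1$ | between $4/3$ and $\varphi$ |

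With the right rewards, hidden groups cost little in the worst case: the guaranteed share of welfare falls from $63.2\%$ to $61.8\%$. However, they close two known routes to near-optimal welfare, namely steering creators to a good equilibrium and showing more items.

## 2. Related Work

Ben-Porat & Tennenholtz (2018) proposed a Shapley mediator for strategic content providers, and Yao et al. (2023) bounded the PoA of top-$K$ recommendation. Yao et al. (2024) introduced merit-based mechanisms and the Backward Rewarding Mechanisms (BRMs), one of which makes the welfare optimum an equilibrium for individual creators. Our mechanism is a BRM with new coefficients. We use their representation of a BRM as a congestion game, and our Lemma 4.2 adapts their Trend v.s. Niche game. The group model is due to Yu et al. (2025).

For individual players, optimal utility design is well understood. Gairing (2009) obtained the optimal PoA $e/(e-1)$ for covering games, and Paccagnan et al. (2020) developed a linear programming approach. Chandan et al. (2021) extended the bound $e/(e-1)$ to concave welfare and obtained $(1-K^Ke^{-K}/K!)^{-1}$ for the welfare function $\min(q,K)$. We borrow their decomposition into such functions. These guarantees assume that each player maximizes only its own payoff. The best guarantee we know that survives arbitrary groups is $2$, obtained by applying the argument of Vetta (2002) to Shapley rewards.

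Hayrapetyan et al. (2006) and Fotakis et al. (2006) studied fixed coalitions in congestion games with given costs. Ferguson et al. (2023) designed utilities for coalitions that share one common objective, whereas our groups compete. Anagnostides et al. (2026) designed payments for contributors with private costs, where the principal knows which agent controls each action.

Our upper bound is a smoothness argument (Roughgarden, 2015). As in the local smoothness of Roughgarden & Schoppmann (2015), players move only part of the way toward the optimum. Our step is random and has a fixed size, which is also determined by the golden ratio.

## 3. Preliminary

We use the group model of Yu et al. (2025), with the rewarding mechanism left to the platform. Throughout, $\tau=1/\varphi=\varphi-1$, so that $\tau+\tau^2=1$. An instance has the following components.

1. **Basic setups:** users $\boldsymbol x$ are drawn from a distribution $\mathcal X$ with finite support. Each creator $i\in[n]$ chooses an action $\boldsymbol s_i$ from a finite set $\mathcal S_i$. Finiteness ensures that equilibria exist, and our upper bounds do not use it.

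2. **Relevance function:** $\sigma(\boldsymbol s_i,\boldsymbol x)\in[0,1]$ is arbitrary. For a given user we write $\sigma_i$ for creator $i$'s score and $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ for the sorted scores, padded with zeros.

3. **User welfare:** for attention scores $1=r_1\ge\cdots\ge r_K\ge0$,
$$W(\boldsymbol s)=\mathbb E_{\boldsymbol x}\Big[\sum_{j=1}^Kr_j\sigma_{(j)}\Big].$$
*Constant attention* means $r_1=\cdots=r_K=1$.

4. **Creator utility:** a mechanism $M$ specifies, for each $n$, a function $M_n(\sigma_i;\sigma_{-i})\ge0$ that is symmetric in $\sigma_{-i}$. Creator $i$ receives $u_i(\boldsymbol s)=\mathbb E_{\boldsymbol x}[M_n(\sigma_i;\sigma_{-i})]$. The mechanism may depend on $K$ and $r$.

5. **Hidden groups:** the creators are partitioned into groups $\mathcal C_1,\dots,\mathcal C_L$, which $M$ does not observe. Group $\ell$ chooses $\boldsymbol s_\ell\in\prod_{i\in\mathcal C_\ell}\mathcal S_i$ and receives $Q_\ell(\boldsymbol s)=\sum_{i\in\mathcal C_\ell}u_i(\boldsymbol s)$.

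**Definition 3.1** (Admissible mechanism). $M$ is *admissible* if $M_n(1;0^{n-1})>0$ and, for every fixed $q\ge0$,
$$M_n(0;1^q,0^{n-1-q})\,/\,M_n(1;0^{n-1})\to0\qquad\text{as } n\to\infty.$$
It has *negative externality* if $M_n(\sigma_i;\sigma_{-i})$ is nonincreasing in $\sigma_{-i}$.

Admissibility says that irrelevant content earns a vanishing amount. It excludes, for example, paying every account the same amount regardless of what it posts. Exposure and engagement rewards with random tie-breaking are admissible. The merit-based mechanisms of Yao et al. (2024), which include all BRMs, are admissible and have negative externality.

**Definition 3.2** (Group equilibria). A distribution $\alpha$ over profiles is a *group correlated equilibrium* (GCE) if, for every group $\ell$ and every map $\psi$ of its strategies to its strategies,
$$\mathbb E_{\boldsymbol s\sim\alpha}[Q_\ell(\boldsymbol s)]\ge\mathbb E_{\boldsymbol s\sim\alpha}[Q_\ell(\psi(\boldsymbol s_\ell),\boldsymbol s_{-\ell})].$$
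It is a *group coarse correlated equilibrium* (GCCE) if this holds for constant maps. A group pure Nash equilibrium (PNE) is a GCE supported on one profile.

Mixed Nash equilibria among the groups are GCEs, so a GCE always exists.

**Definition 3.3** (PoA and PoS). Fix $K$ and $r$. For an equilibrium concept $\mathrm E$, $\mathrm{PoA}_{\mathrm E}(M)$ is the supremum of $\max_{\boldsymbol s}W(\boldsymbol s)/\mathbb E_\alpha[W]$ over all instances, partitions and equilibria $\alpha$ of that type. The Price of Stability $\mathrm{PoS}(M)$ is the same supremum when $\alpha$ is the best GCCE of each instance and partition.

Thus $\mathrm{PoS}\le\mathrm{PoA}_{\mathrm{GCE}}$ and $\mathrm{PoA}_{\mathrm{PNE}}\le\mathrm{PoA}_{\mathrm{GCE}}\le\mathrm{PoA}_{\mathrm{GCCE}}$.

## 4. Binary $C^3$ Games

The limits of reward design already appear when relevance is binary. In this section attention is constant, $M$ is any admissible mechanism, and $k\in[K]$ is a parameter. The proofs are in Appendix A.

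**Definition 4.1** (Binary game and shares). In a *binary game* all scores are $0$ or $1$, so an action is the set of users it *serves*. The *share* of each of $q$ creators serving a user is
$$f(q)=\lim_n M_n(1;1^{q-1},0^{n-q})/M_n(1;0^{n-1}),$$
taken along a fixed subsequence on which all these limits exist in $[0,\infty]$. The total payment is $T(q)=qf(q)$, and $T_\infty=\limsup_{q\to\infty}T(q)$.

Note that $T(1)=1$. An infinite share makes the PoA infinite (Appendix A.1) and cannot occur under negative externality. We therefore assume that all shares are finite.

### 4.1. Individual creators

If crowded users remain lucrative, individuals chase them and neglect other users.

**Lemma 4.2.** *If $\lambda>0$ and $T_\infty\ge\lambda T(k)$, then*
$$\mathrm{PoA}_{\mathrm{PNE}}(M)\ge\frac{K(K-k+1)+\lambda kK}{K(K-k+1)+\lambda k(k-1)}.$$
*Under negative externality the same bound holds for $\mathrm{PoS}(M)$.*

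### 4.2. Single-group

If crowded users pay little, a group avoids crowding its own audience.

*Example* 1. Let $K=1$ and $f(2)=0$, and let two users have weights $1$ and $0.9$. Creator 1 serves the first user. Creator 2 can stay idle or serve both users. On her own she serves both, and welfare is $1.9$. In a group with creator 1 she stays idle, because posting would lower the group's reward from $1$ to $0.9$. Welfare is then $1$.

To obtain a general bound, we must also stop the group from profiting by activating only some of its members. We do so by spreading the users over many scales of popularity.

**Lemma 4.3.** *If $0<\lambda\le1$ and $T_\infty<\lambda T(k)$, then $\mathrm{PoA}_{\mathrm{PNE}}(M)$ and $\mathrm{PoS}(M)$ are both at least $K/(k\lambda)$.*

Mechanisms designed for individuals are vulnerable to this effect. The welfare-aligned BRM of Yao et al. (2024) has $T_\infty=0$, so even its best equilibrium can be arbitrarily bad. Gairing's rule has $T_\infty=1/(e-1)$, so its PoA rises to at least $e-1\approx1.718$.

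### 4.3. The lower bound

For every $\lambda\in(0,1]$, one of the two lemmas applies. This gives the following result.

**Theorem 4.4** (Lower bound). *Under constant attention, every admissible mechanism satisfies:*

1. *$\mathrm{PoA}_{\mathrm{PNE}}(M)\ge\varphi$ when $K=1$;*
2. *$\mathrm{PoA}_{\mathrm{PNE}}(M)\ge4/3$ for every $K$.*

*Under negative externality both bounds also hold for $\mathrm{PoS}(M)$.*

## 5. General Case and PoA

We now allow arbitrary relevance and attention scores, and construct a mechanism that matches Theorem 4.4. The proofs are in Appendix B.

**Definition 5.1** (Golden reward). Set $r_{K+1}=0$ and define
$$d_k=r_k-r_{k+1},\qquad g_k(q)=\frac{k}{k+\varphi(q-k)_+},\qquad g(q)=\sum_{k=1}^Kd_k\,g_k(q).$$
For each user, the *golden reward* $M^\star$ pays the creator ranked $i$-th
$$\sum_{j\ge i}g(j)\big(\sigma_{(j)}-\sigma_{(j+1)}\big).$$

Tied creators receive equal amounts. Since $g$ is nonincreasing, $M^\star$ is a BRM. Like other BRMs, it may pay relevant creators who are not displayed. Because $\tau\min(q,k)\le qg_k(q)\le\min(q,k)$, its total payment always lies between $W(\boldsymbol s)/\varphi$ and $W(\boldsymbol s)$.

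**Theorem 5.2** (PoA under golden reward). *For every $K$ and every attention profile,*
$$\mathrm{PoA}_{\mathrm{GCE}}(M^\star)\le\varphi.$$

The usual argument moves a whole group to its optimal strategy. This is too costly here, because the members crowd one another on arrival. We instead move each member independently with probability $1/\varphi$.

**Lemma 5.3** (Partial deviation). *Fix profiles $\boldsymbol s$ and $\boldsymbol s^*$. Independently for each creator, let $\tilde{\boldsymbol s}_i=\boldsymbol s_i^*$ with probability $\tau$ and $\tilde{\boldsymbol s}_i=\boldsymbol s_i$ otherwise. Under $M^\star$, every partition satisfies*
$$\sum_{\ell=1}^L\Big(\mathbb E\,Q_\ell(\tilde{\boldsymbol s}_\ell,\boldsymbol s_{-\ell})-Q_\ell(\boldsymbol s)\Big)\ge\tau W(\boldsymbol s^*)-W(\boldsymbol s).$$

The attention profile $(1,0,\dots,0)$ gives the same welfare as $K=1$. Theorems 4.4 and 5.2 therefore determine the optimal guarantee.

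**Corollary 5.4.** *For every $K$, with the infimum taken over admissible mechanisms,*
$$\sup_r\inf_M\mathrm{PoA}_{\mathrm{PNE}}(M)=\sup_r\inf_M\mathrm{PoA}_{\mathrm{GCE}}(M)=\varphi.$$
*Over admissible mechanisms with negative externality, $\sup_r\inf_M\mathrm{PoS}(M)=\varphi$ as well.*

*Remark* 5.5. Lemma 5.3 is proved user by user, so it also holds when attention differs across users and each user's rewards are computed from that user's profile. It covers approximate equilibria too. If no map $\psi$ gains more than $\varepsilon_\ell$ for group $\ell$, then $\mathbb E_\alpha[W]\ge\max W/\varphi-\sum_\ell\varepsilon_\ell$. In particular, the guarantee holds in the long run for groups that learn with vanishing swap regret.

The deviation in Lemma 5.3 depends on the group's current strategy, so it is unavailable in a GCCE. The next result shows that this distinction is real.

**Theorem 5.6** (PoA under GCCE). *For every $K$ and every attention profile, $\mathrm{PoA}_{\mathrm{GCCE}}(M^\star)\le2$. When $K=1$, every admissible mechanism has $\mathrm{PoA}_{\mathrm{GCCE}}(M)>1.73$.*

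## 6. Conclusion

Among admissible mechanisms, the best worst-case welfare guarantee against hidden creator groups is $1/\varphi$, and a backward reward with explicit coefficients attains it. Two constants remain undetermined. The optimal worst-case PoA for coarse equilibria lies in $[1.73,2]$, and the optimal PoA for constant attention with $K\ge2$ lies in $[4/3,\varphi]$. Our lower bounds concern rewards computed separately for each user. They do not cover interventions that adapt to the whole content distribution.

# Appendix

## A. Proofs for Section 4

### A.1. Two constructions

We use unnormalized user weights, which changes neither equilibria nor welfare ratios. Any binary game on $m$ users has a vector representation: take users $\boldsymbol e_1,\dots,\boldsymbol e_m$, represent a served set $A$ by $m^{-1/2}\sum_{j\in A}\boldsymbol e_j$, and let $\sigma(\boldsymbol s,\boldsymbol x)=\mathbb I\{\boldsymbol s^\top\boldsymbol x>0\}$. A *fixed* creator has only one action.

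**Padding.** Given a binary game, add fixed individual creators who serve nobody, and let $n\to\infty$ along the subsequence of Definition 4.1. Divide all utilities by $M_n(1;0^{n-1})$. By admissibility, the original creators' utilities converge at every profile to those of the *limit game*. In that game, a user of weight $v$ served by $q$ creators pays $vf(q)$ to each of them and nothing to anyone else.

There are finitely many profiles. Hence strict incentive constraints in the limit game also hold under $M$ for some $n$, and we may work in the limit game.

If $f(q)=\infty$, let $q-1$ fixed creators serve a user of weight $1$. Let one more creator choose between this user and a user of weight $V$. After enough padding she strictly prefers the first. The welfare ratio is at least $V/K$, and $V$ is arbitrary.

**Ladders.** Consider $N$ creators, each of whom may be *active*. *Rung $j$ of weight $\omega$* has one user for each subset $Z$ of these creators, with weight $\omega\,2^{-j|Z|}(1-2^{-j})^{N-|Z|}$. An active creator serves the users whose subset contains her.

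If $h$ creators are active, the number serving a random user of rung $j$ is $B_j\sim\mathrm{Bin}(h,2^{-j})$. Put $j_0=\lfloor\log_2(h+1)\rfloor$. For any integer $q_0\ge1$,
$$\sum_{j>j_0}\Pr[B_j\ge1]\le h2^{-j_0}\le2,\qquad\sum_{j=1}^{j_0}\Pr[B_j<q_0]\le\sum_{j=1}^{j_0}\frac{q_02^j}{h+1}\le2q_0.\tag{1}$$
The second bound uses Markov's inequality and $\mathbb E[1/(B_j+1)]\le2^j/(h+1)$.

Suppose every rung has weight $O(1/J)$. By (1), apart from users of total weight $O(1/J)$, each user on rungs $j\le j_0$ is served by at least $q_0$ active creators, and each user on later rungs by none. The error is uniform in $h$ and $N$.

### A.2. Proof for Lemma 4.2

*Proof.* The bound is continuous in $\lambda$. After decreasing $\lambda$ slightly, we may therefore assume that $T(N)\ge\lambda T(k)$ for infinitely many $N$. Take a large such $N$ and set
$$d=K-k+1,\qquad J=\lfloor(N-K)/d\rfloor,\qquad v=\lambda k/N.$$

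There is a trend user of weight $1$, served by $N-Jd\ge K$ fixed creators. There are $J$ niche users of weight $v$, each served by $k-1$ fixed creators of its own. Each niche user also has $d$ flexible creators. A flexible creator serves either that niche user, or the trend user together with a private user of weight $N^{-2}$. All groups are singletons.

When all flexible creators choose the trend, each earns $f(N)+N^{-2}>vf(k)$. This profile is therefore a strict PNE, with welfare at most $K+Jv(k-1)+1/N$. When they all choose their niches, welfare is $K+JvK$. Since $Jv\to\lambda k/d$, the ratio tends to the stated bound.

Under negative externality $f$ is nonincreasing. The trend then always pays more than $f(N)$, and the niche always pays at most $vf(k)$. The trend is thus strictly dominant, and this PNE is the only GCCE. $\square$

### A.3. Proof for Lemma 4.3

*Proof.* Choose $T'$ with $T_\infty<T'<\lambda T(k)$, and choose $q_0\ge K$ such that $T(q)\le T'$ for all $q\ge q_0$. In particular, $T$ is bounded. Put
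$$b=1/\lambda-1,\qquad\delta=T(k)-(1+b)T'>0.$$

The group consists of $k$ fixed members and $N=4^J$ members who are either idle or active on a ladder with $2J$ rungs. Rungs $1,\dots,J$ have weight $1/J$ each, and all their users are served by the fixed members. Rungs $J+1,\dots,2J$ have weight $b/J$ each.

Suppose $h$ members are active, and let $a=\min(j_0,J)/J$. The rungs $j\le j_0$ have total weight at most $(1+b)a$. By (1),
$$Q\le(1-a)T(k)+(1+b)aT'+O(1/J)=T(k)-a\delta+O(1/J),$$
$$W\le k+(1+b)aK+O(1/J).$$
The choice $h=0$ earns $T(k)$. Hence every strategy within $1/J$ of the group's optimum has $a=O(1/J)$ and $W\le k+O(1/J)$. After enough padding, this includes every strategy that is optimal under $M$.

The group is the only player with a choice. Its optimal strategies are therefore PNEs, and every GCCE is supported on them. On the other hand, $h=N$ gives $j_0=2J$ and welfare at least $(1+b)K-O(1/J)$. As $J\to\infty$, the resulting bound on the ratio tends to $K/(k\lambda)$. $\square$

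### A.4. Proof for Theorem 4.4

*Proof.* For $K=1$, take $k=1$ and $\lambda=\tau$. Lemma 4.2 gives $1+\tau=\varphi$ and Lemma 4.3 gives $1/\tau=\varphi$, and one of them applies.

For $K\ge2$, take $k=\lceil K/2\rceil$ and $\lambda=1$. Lemma 4.3 gives $K/k\ge3/2$. Lemma 4.2 gives
$$\frac{K(K+1)}{K(K+1)-k(K+1-k)}\ge\frac43,$$
because $k(K+1-k)\ge K(K+1)/4$. $\square$

## B. Proofs for Section 5

### B.1. The reward of one deviating group

For integers $k\ge1$ and $0\le c\le k$, define
$$h_{k,c}(u)=\frac{ku}{k+\varphi(u-c)_+}.$$
This is the total reward under $g_k$ of $u$ group members when outsiders leave $c$ of the $k$ slots free.

**Lemma B.1.** *If $X_0\sim\mathrm{Bin}(k,\tau)$, then $\mathbb E\,h_{k,c}(X_0)\ge\tau^2c+\tau^3k$.*

*Proof.* Put $o=k-c$, so that the right side equals $\tau k-\tau^2o$. Let $B\sim\mathrm{Bin}(k-1,\tau^2)$ and $D=(o-B)_+$. We have
$$u-h_{k,c}(u)=u\,\frac{(u-c)_+}{\tau k+(u-c)_+},$$
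and $\mathbb E[X_0F(X_0)]=\tau k\,\mathbb E[F(k-B)]$ for every function $F$. The claim is therefore equivalent to
$$\mathbb E\,\frac{\tau kD}{\tau k+D}\le\tau^2o.\tag{2}$$

If $o=0$, both sides vanish. If $o=k$, then $D\le k$ bounds the fraction by $\tau k/(1+\tau)=\tau^2k$. If $(k,o)=(2,1)$, the left side is $\tau\cdot2\tau/(2\tau+1)\le\tau^2$. These cases cover $k\le2$.

Now let $k\ge3$. Since $(\tau+\tau^2)^2=1$, we have the identity
$$(\tau^2a+\tau^4b)(a+b)-ab=(\tau a-\tau^2b)^2\ge0.$$
Apply it with $a=D$ and $b=\tau k$ on the event $\{B<o\}$, whose probability we denote by $p$. Outside this event $D=0$, so
$$\mathbb E\,\frac{\tau kD}{\tau k+D}\le\tau^2\,\mathbb ED+\tau^5kp.$$

Reveal the $k-1$ trials of $B$ in order. Before each trial, the running count is below $o$ with probability at least $p$. Hence $o-\mathbb ED=\mathbb E\min(B,o)\ge\tau^2(k-1)p$. The left side of (2) is thus at most
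$$\tau^2o-\tau^4p\,(k-1-\tau k).$$
Finally, $k-1-\tau k=\tau^2k-1>0$ for $k\ge3$. $\square$

**Lemma B.2.** *Let $Z$ and $O$ be possibly overlapping sets of sizes $z$ and $y$, with $z\le c\le k$. Let $\epsilon_i$ be independent Bernoulli$(\tau)$ variables, and put*
$$A=\sum_{i\in Z}(1-\epsilon_i),\qquad Y=\sum_{i\in O}\epsilon_i,\qquad X=A+Y.$$
*Then*
$$\mathbb E\,h_{k,c}(X)\ge\tau^2z+\Big(\tau^3+\tau^2\,\frac{c-z}{k}\Big)\min(y,k).\tag{3}$$

*Proof.* **Case 1: $y\ge k$.** The right side of (3) is $\vartheta=\tau^2c+\tau^3k\le\tau k$. Write $h=h_{k,c}$. We compare $X$ with $X_0$ by the classical single-crossing argument (Karlin, 1968).

First, $h(u)=u$ for $u\le c$, and for $u\ge c$ the function $h$ moves monotonically from $c$ toward $\tau k$. If $c\le\tau k$, then $h$ is nondecreasing. Otherwise $h(u)\ge\tau k\ge\vartheta$ for all $u\ge c$. In both cases there is an integer $u_0\ge0$ such that, on nonnegative integers, $h(u)\ge\vartheta$ exactly when $u\ge u_0$. Lemma B.1 implies $u_0\le k$.

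Second, $X$ is a sum of independent Bernoulli variables $\xi_i$, one for each $i\in Z\cup O$. For $i\in O$ the parameter of $\xi_i$ is $\tau$ or $1$, so
$$\tau^2\Pr[X=u+1,\ \xi_i=1]\ge\tau\Pr[X=u,\ \xi_i=0].$$
Sum this over $k$ elements of $O$. At most $u+1$ of them equal $1$ when $X=u+1$, and at least $k-u$ of them equal $0$ when $X=u$. Hence
$$\tau^2(u+1)\Pr[X=u+1]\ge\tau(k-u)\Pr[X=u]\qquad(0\le u<k).$$
The same relation holds with equality for $X_0$. The ratio $\rho(u)=\Pr[X=u]/\Pr[X_0=u]$ is therefore nondecreasing on $\{0,\dots,k\}$. Dropping the nonnegative terms with $u>k$, we obtain
$$\mathbb E[h(X)-\vartheta]\ge\mathbb E\big[\rho(X_0)(h(X_0)-\vartheta)\big]\ge\rho(u_0)\,\mathbb E[h(X_0)-\vartheta]\ge0.$$

**Case 2: $y<k$ and $c=k$.** Both $A$ and $Y$ lie in $[0,k]$. Thus $(k-A)(k-Y)\ge0$, which gives $(X-k)_+\le AY/k$. Since $X\le k+\varphi(X-k)_+$,
$$X-h_{k,k}(X)=\frac{\varphi X(X-k)_+}{k+\varphi(X-k)_+}\le\varphi(X-k)_+\le\frac{\varphi AY}{k}.$$
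The expectation $\mathbb E[(1-\epsilon_i)\epsilon_j]$ is $\tau^3$ for $i\ne j$ and $0$ for $i=j$. So $\mathbb E[AY]\le\tau^3zy$, and
$$\mathbb E\,h_{k,k}(X)\ge\tau^2z+\tau y-\tau^2zy/k.$$
This is (3), because $\tau^3+\tau^2=\tau$.

**Case 3: $y<k$ and $c<k$.** Let $k'=\max(y,c)$. If $k'=0$, both sides of (3) vanish. Otherwise, replacing $k$ by $k'$ weakly decreases the left side and weakly increases the right side. The resulting inequality is Case 1 if $y\ge c$ and Case 2 if $y<c$. $\square$

### B.2. Proofs for Lemma 5.3 and Theorem 5.2

*Proof of Lemma 5.3.* For a user $\boldsymbol x$ and a threshold $t\in[0,1]$, define
$$Z_\ell=\{i\in\mathcal C_\ell:\sigma(\boldsymbol s_i,\boldsymbol x)>t\},\qquad O_\ell=\{i\in\mathcal C_\ell:\sigma(\boldsymbol s^*_i,\boldsymbol x)>t\}.$$
Let $z_\ell$ and $y_\ell$ be their sizes, and put $q=\sum_\ell z_\ell$ and $y=\sum_\ell y_\ell$. Since $\sigma_{(j)}=\int_0^1\mathbb I\{q\ge j\}\,dt$ and $r_j=\sum_{k\ge j}d_k$,
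$$W(\boldsymbol s)=\mathbb E_{\boldsymbol x}\int_0^1\sum_kd_k\min(q,k)\,dt,\qquad Q_\ell(\boldsymbol s)=\mathbb E_{\boldsymbol x}\int_0^1\sum_kd_k\,z_\ell\,g_k(q)\,dt.\tag{4}$$

After group $\ell$ deviates, the number $X_\ell$ of its members above the threshold is distributed as in Lemma B.2 with the sets $Z_\ell$ and $O_\ell$. Every $d_k$ is nonnegative. Writing $\hat y=\min(y,k)$, it therefore suffices to prove, for fixed $\boldsymbol x$, $t$ and $k$, that
$$R:=\sum_\ell\mathbb E\big[X_\ell\,g_k(q-z_\ell+X_\ell)\big]\ge\tau\hat y+qg_k(q)-\min(q,k).\tag{5}$$
In both cases below we use $\sum_\ell\min(y_\ell,k)\ge\hat y$.

**Case 1: $q\le k$.** The term of group $\ell$ equals $\mathbb E\,h_{k,c}(X_\ell)$ with $c=k-q+z_\ell$, and $z_\ell\le c\le k$. Summing (3) over the groups gives
$$R\ge\tau^2q+\Big(\tau-\frac{\tau^2q}{k}\Big)\hat y\ge\tau\hat y.$$
Since $g_k(q)=1$, this is (5).

**Case 2: $q>k$.** Put $\kappa=k+\varphi(q-k)=\varphi q-\tau k$, so that $\kappa\ge q$ and $\gamma:=g_k(q)=k/\kappa$. Then
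$$k+\varphi(q-z_\ell+X_\ell-k)_+\le\kappa+\varphi(X_\ell-z_\ell)_+\le\frac{\kappa}{q}\big(q+\varphi(X_\ell-z_\ell)_+\big).$$
The term of group $\ell$ is thus at least $\gamma\,\mathbb E\,h_{q,z_\ell}(X_\ell)$. Apply Lemma B.2 with $(k,c)$ replaced by $(q,z_\ell)$, and use $\min(y_\ell,q)\ge\min(y_\ell,k)$. Summing gives
$$R\ge\gamma(\tau^2q+\tau^3\hat y).$$
Since $\hat y\le k$ and $\tau-\tau^3\gamma>0$, the left side of (5) minus its right side is at least
$$k-\tau\gamma q-(\tau-\tau^3\gamma)\hat y\ \ge\ \tau^2k-\gamma(\tau q-\tau^3k)=\tau^2(k-\gamma\kappa)=0.\qquad\square$$

*Proof of Theorem 5.2.* Let $\alpha$ be a GCE and let $\boldsymbol s^*$ maximize $W$. For each outcome of the coin flips, $\boldsymbol s_\ell\mapsto\tilde{\boldsymbol s}_\ell$ is a map allowed in Definition 3.2. The left side of Lemma 5.3 therefore has nonpositive expectation over $\boldsymbol s\sim\alpha$. Hence $\mathbb E_\alpha[W]\ge\tau W(\boldsymbol s^*)$. $\square$

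### B.3. Proof for Theorem 5.6

*Proof of the upper bound.* We show that
$$\varphi\sum_\ell\big(Q_\ell(\boldsymbol s^*_\ell,\boldsymbol s_{-\ell})-Q_\ell(\boldsymbol s)\big)\ge W(\boldsymbol s^*)-2W(\boldsymbol s).$$
Taking expectations over a GCCE then proves the claim.

Keep the notation of B.2. Since $g_k$ is nonincreasing, $\sum_\ell y_\ell\,g_k(q-z_\ell+y_\ell)\ge y\,g_k(q+y)$. Put $a=q/k$, $b=y/k$ and $\hat b=\min(b,1)$, and extend $g_1$ to real arguments by the same formula. By (4), it suffices to prove
$$\varphi b\,g_1(a+b)\ge\hat b+\varphi a\,g_1(a)-2\min(a,1).\tag{6}$$

Let $\mu=\min\{1,1/(a+\tau)\}$. If $b\le1$, the left side of (6) is at least $\varphi b\,g_1(a+1)=b/(a+\tau)$. If $b\ge1$, it equals $b/(a+\tau+b-1)\ge\mu$. In both cases it is at least $\hat b\mu\ge\hat b+\mu-1$. It remains to check that
$$\mu\ge1+\varphi a\,g_1(a)-2\min(a,1).$$
For $a\le1$ the right side is $1-\tau^2a\le1$, and $(a+\tau)(1-\tau^2a)=1-\tau^2(1-a)^2\le1$. For $a\ge1$ it is $\tau^2/(a-\tau^2)$, and the inequality $\tau^2/(a-\tau^2)\le1/(a+\tau)$ is equivalent to $a\ge1$. $\square$

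*Proof of the lower bound.* Let $K=1$ and $\theta=0.73$, and suppose that $\mathrm{PoA}_{\mathrm{GCCE}}(M)\le1+\theta$. All shares are then finite, and Lemma 4.2 gives $T_\infty\le\theta$. We claim that, for every $q\ge1$,
$$qf(q)-\big((1-\theta)q+\theta\big)f(q+1)\le\theta^2.\tag{7}$$
Put $\Delta=f(q)-f(q+1)$.

**Case 1: $\Delta\le0$.** Let $q$ individuals serve a user of weight $1$, and give $q-1$ of them the alternative of a private user of weight $v<f(q)$. Staying is a strict PNE with ratio at least $1+(q-1)v$. Hence $(q-1)f(q)\le\theta$, which also holds trivially if $f(q)=0$. The left side of (7) is then at most $\theta(q-1)f(q)\le\theta^2$.

**Case 2: $\Delta>0$.** Fix $0<b<\Delta/\theta$ and $T'>\theta$ with $bT'<\Delta$. There are $N$ pools, each of $P$ users of weight $1/N$. There are $qP$ groups of $N$ members, and each group has its own ladder of $J$ rungs of weight $b/J$. The $i$-th member of a group either serves one user of her choice in pool $i$, or is active. An active member serves her ladder users and a private user of weight $f(q+1)/N$.

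Let $\alpha$ assign exactly $q$ creators to each pool user, uniformly at random. Each group earns $f(q)$, and welfare is $P$.

Consider any fixed deviation of one group. Its members use different pools, so they do not meet there. A member who picks a pool user picks her assigned one with probability $1/P$, and thus earns $(f(q+1)+\Delta/P)/N$ in expectation. An active member earns $f(q+1)/N$ from her private user. By (1), the ladder pays at most $bT'+O(1/J)$ in total. The deviation therefore earns at most
$$f(q+1)+\Delta/P+bT'+O(1/J),$$
which is strictly less than $f(q)$ for large $P$ and $J$. So $\alpha$ is a GCCE, and remains one under $M$ after padding.

For comparison, make the first $2^J$ members of every group active. In each remaining pool, serve every user once and make the other $(q-1)P$ creators active. By (1), this profile has welfare at least
$$(1-2^J/N)\,P\,\big(1+(q-1)f(q+1)\big)+qP\big(b-O(1/J)\big).$$
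Let $N\to\infty$, then $J\to\infty$, and then $b\to\Delta/\theta$. We obtain $(q-1)f(q+1)+q\Delta/\theta\le\theta$, which is (7).

Finally, (7) says that
$$T(q)\le\theta^2+a_qT(q+1),\qquad a_q=\frac{(1-\theta)q+\theta}{q+1}.$$
Here $a_1=1/2$, and $a_q\le a_2<0.424$ for $q\ge2$. Since $T$ is bounded, $\sup_{q\ge2}T(q)\le\theta^2/0.576$. It follows that
$$1=T(1)\le\theta^2\Big(1+\frac1{1.152}\Big)<0.996,$$
a contradiction. $\square$
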